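# A Short Proof of the Regret Comparison in Groupwise Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Rincón and Song (2025) that ranks difference-in-differences and synthetic control with differencing by maximal regret. We write the loss and the pre-treatment fit as quadratic forms in the weights, which reduces the stability of the synthetic control weights to one line of algebra. A single inequality for subsample averages then controls all sampling error. The proof is self-contained, holds at every sample size, and gives a slightly smaller remainder with second moments in place of fourth moments.

**Key words.** Difference-in-Differences; Synthetic Control with Differencing; Groupwise Matching; Maximal Regret

**JEL Classification:** C01, C18, C21

## 1. Introduction

Difference-in-differences (DID) and synthetic control are now often studied as two ways of weighting the same pool of untreated units (Doudchenko and Imbens (2017), Arkhangelsky et al. (2021)). Rincón and Song (2025), henceforth RS, take up this comparison when the units are large groups of individuals. DID weights the donor groups by their sizes. Synthetic control with differencing (SCD) uses the weights that fit best before the treatment. The main theorem of RS, their Theorem 4.1, states that

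$$
\begin{aligned}
&\text{DID has the smaller maximal regret if } \Delta\mathsf{MER}(\mathbf w^{\mathsf{SCD}})>\mathsf{MER}_1(\mathbf w^{\mathsf{DID}})+C\epsilon_n,\\
&\text{SCD has the smaller maximal regret if } \Delta\mathsf{MER}(\mathbf w^{\mathsf{SCD}})<\mathsf{MER}_1(\mathbf w^{\mathsf{DID}})-C\epsilon_n.
\end{aligned}
$$

Here $\Delta\mathsf{MER}$ is the extrapolation error, $\mathsf{MER}_1$ is the post-treatment matching error in regret, $C$ is universal, and $\epsilon_n$ is an explicit remainder of order $n^{-1/2}$.

The proof in Appendix B of RS consists of ten lemmas and two propositions. We keep its overall plan, which is to approximate the loss uniformly and show that the estimated weights converge. Two observations let us carry out this plan with two short lemmas.

First, because the weights sum to one, the loss, the pre-treatment fit and their population counterparts all have the form $w'Hw$ for a Gram matrix $H$. One estimate for the sample Gram matrices therefore controls the loss, the oracle risk and the SCD weights. This replaces the term-by-term expansions in RS. We also have no need for their auxiliary pre-treatment regret, or for the exchange of infimum and expectation that it requires.

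Second, the group means and the DID weights are both averages over a subsample of random size. An exact identity bounds the error of such an average in terms of the expected size. This replaces three separate calculations in RS, each of which truncates the random denominator and applies Chernoff's bound.

**Related Literature** The theorem and the framework are due to RS, and theirs is the only earlier proof we know. Ferman and Pinto (2021) and Chen (2023) compare SCD with DID over long time horizons. Park and Sasaki (2026) use minimax regret to choose among DID, matching on lagged outcomes, and a hybrid of the two. These papers study different decision problems.

Our tools are classical, and we prove what we use. Writing a combined squared error as a quadratic form in the weights is familiar from forecast combination (Bates and Granger (1969)). Related Gram matrices are used for inference by Canen and Song (2025) and in Section 5.2 of RS. Comparing two first-order conditions is the standard stability argument for quadratic programs; see Daniel (1973). The identity for subsample averages is the usual linearization of a ratio, and Doukhan and Lang (2009) likewise bound the moments of a ratio by exploiting that it is a weighted average.

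Section 2 describes the two designs, Section 3 states the theorem, and Section 4 concludes. The Supplemental Note contains the complete proof.

## 2. Groupwise Matching

### 2.1. The Set-Up

Each individual $i\in N=\{1,\dots,n\}$ has a group label $G_i\in\{0,1,\dots,K\}$, where $K\ge1$. The periods $\mathcal T=\{1,\dots,T\}$ are split into $\mathcal T_0=\{1,\dots,T^*-1\}$ and $\mathcal T_1=\{T^*,\dots,T\}$, both nonempty. Group $0$ is treated from $T^*$ on, and the donor groups $1,\dots,K$ remain untreated.

Let $Y_{i,t}(0)$ be the untreated potential outcome and $Y_{i,t}(1)$ the potential outcome when treatment starts at $T^*$. There is no anticipation, so the two agree for $t\in\mathcal T_0$. We observe $Y_{i,t}=Y_{i,t}(1)$ if $G_i=0$ and $Y_{i,t}=Y_{i,t}(0)$ otherwise. The joint distribution $P$ of all these variables belongs to a class $\mathcal P$.

Put $n_j=\sum_i1\{G_i=j\}$ and $\nu_j=\mathbf E_P[n_j]$. The population and sample group means are

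$$
m_{j,t}=\frac1{\nu_j}\sum_{i\in N}\mathbf E_P[Y_{i,t}1\{G_i=j\}]\quad\text{and}\quad \hat m_{j,t}=\frac1{n_j}\sum_{i\in N}Y_{i,t}1\{G_i=j\}.
$$

When $\mathbf E_P[Y_{i,t}\mid G_i=j]$ is the same for all $i$, as in RS, $m_{j,t}$ is this common value. Define $m_{j,t}(0)$ in the same way from $Y_{i,t}(0)$. The average treatment effect on the treated is $\theta_t^*=m_{0,t}-m_{0,t}(0)$, which is zero for $t\in\mathcal T_0$.

Fix any probability vector $\lambda=(\lambda_s)_{s\in\mathcal T_0}$, and difference the means within groups:

$$
\mu_{j,t}=m_{j,t}-\sum_{s\in\mathcal T_0}\lambda_sm_{j,s}.
$$

Define $\mu_{j,t}(0)$ and $\hat\mu_{j,t}$ likewise from $m_{j,t}(0)$ and $\hat m_{j,t}$. For $w$ in the simplex $\Delta_{K-1}\subset\mathbf R^K$, the matching error and the estimator of $\theta_t^*$ are

$$
e_t(w)=\mu_{0,t}(0)-\sum_{j=1}^Kw_j\mu_{j,t}(0)\quad\text{and}\quad\hat\theta_t(w)=\hat\mu_{0,t}-\sum_{j=1}^Kw_j\hat\mu_{j,t}.
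$$

For $d=0,1$, let

$$
\mathsf{SSME}_{d,P}(w)=\frac1{|\mathcal T_d|}\sum_{t\in\mathcal T_d}e_t^2(w)\quad\text{and}\quad\ell_d(w)=\frac1{|\mathcal T_d|}\sum_{t\in\mathcal T_d}\big(\hat\theta_t(w)-\theta_t^*\big)^2.
$$

Thus $\ell_1$ is the estimation loss, and $\ell_0$ is the observable criterion of pre-treatment fit.

### 2.2. The DID and SCD Weights

The population and sample DID weights are

$$
w_{j,P}^{\mathsf{DID}}=\frac{\nu_j}{\nu_1+\dots+\nu_K}\quad\text{and}\quad\hat w_j^{\mathsf{DID}}=\frac{n_j}{n_1+\dots+n_K},\qquad j=1,\dots,K.
$$

The population SCD weight $w_P^{\mathsf{SCD}}$ minimizes $\mathsf{SSME}_{0,P}$ over $\Delta_{K-1}$. The sample SCD weight $\hat w^{\mathsf{SCD}}$ is any measurable minimizer of $\ell_0$ over $\Delta_{K-1}$.

A statement for all $n$ needs a convention for empty groups, which RS leave implicit. We set $\hat m_{j,t}=0$ if $n_j=0$, and take $\hat w^{\mathsf{DID}}$ to be uniform if all donor groups are empty. The proof is the same for any other constant defaults in $[-\overline m,\overline m]$ and $\Delta_{K-1}$, respectively, with $\overline m$ as in Assumption 3.2 below.

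## 3. Regret Analysis

For a family of weights $\mathbf w=(w_P)_{P\in\mathcal P}$, the matching error in regret and the extrapolation error are

$$
\begin{aligned}
\mathsf{MER}_d(\mathbf w)&=\sup_{P\in\mathcal P}\Big\{\mathsf{SSME}_{d,P}(w_P)-\min_{v\in\Delta_{K-1}}\mathsf{SSME}_{d,P}(v)\Big\},\\
\Delta\mathsf{MER}(\mathbf w)&=\mathsf{MER}_1(\mathbf w)-\mathsf{MER}_0(\mathbf w).
\end{aligned}
$$

We write $\mathbf w^{\mathsf{DID}}$ and $\mathbf w^{\mathsf{SCD}}$ for the two families in Section 2.2. Let $\mathcal D$ be the set of measurable $\Delta_{K-1}$-valued functions of the observed data $Z$. The maximal regret of a data-dependent weight $\hat w$ is

$$
\mathsf{MaxRegret}(\hat w)=\sup_{P\in\mathcal P}\Big\{\mathbf E_P[\ell_1(\hat w)]-\inf_{\tilde w\in\mathcal D}\mathbf E_P[\ell_1(\tilde w(Z))]\Big\}.
$$

**Assumption 3.1.** Under every $P\in\mathcal P$, the $n$ vectors $\big(G_i,(Y_{i,t}(0),Y_{i,t}(1))_{t\in\mathcal T}\big)$ are independent.

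The vectors need not be identically distributed, and dependence over time is unrestricted.

**Assumption 3.2.** For some constants $\pi_0>0$, $\overline m\ge1$ and $0<c\le1$, the following hold under every $P\in\mathcal P$.

(i) $\mathbf E_P[Y_{i,t}^2(d)\mid G_i=j]\le\overline m^2$ and $\nu_j\ge n\pi_0$ for all $i\in N$, $t\in\mathcal T$, $d=0,1$ and $j=0,\dots,K$.

(ii) The matrix $\Gamma_P=(\mu_{j,t})$, with rows $t\in\mathcal T_0$ and columns $j=1,\dots,K$, satisfies $\lambda_{\min}(\Gamma_P'\Gamma_P)\ge c|\mathcal T_0|$.

These conditions follow from Assumptions 4.1 and 4.2 of RS, who bound the fourth moments by $\overline m^4$. Condition (ii) makes $w_P^{\mathsf{SCD}}$ unique.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, put $C=8160$ and*

$$
\epsilon_n=\frac{(K+1)\overline m^4}{c}\left\{\frac1{\pi_0\sqrt n}+\frac1{\pi_0^2n}+\exp\Big(-\frac{\pi_0n}8\Big)\right\}.
$$

*For every $n\ge1$:*

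*(i) If $\Delta\mathsf{MER}(\mathbf w^{\mathsf{SCD}})>\mathsf{MER}_1(\mathbf w^{\mathsf{DID}})+C\epsilon_n$, then $\mathsf{MaxRegret}(\hat w^{\mathsf{SCD}})>\mathsf{MaxRegret}(\hat w^{\mathsf{DID}})$.*

*(ii) If $\Delta\mathsf{MER}(\mathbf w^{\mathsf{SCD}})<\mathsf{MER}_1(\mathbf w^{\mathsf{DID}})-C\epsilon_n$, then $\mathsf{MaxRegret}(\hat w^{\mathsf{SCD}})<\mathsf{MaxRegret}(\hat w^{\mathsf{DID}})$.*

*Both statements remain true when $\epsilon_n$ is replaced by the smaller quantity*

$$
r_n=\frac{K^{3/2}\,\overline m^4}{c\sqrt{n\pi_0}}.
$$

Statements (i) and (ii) are Theorem 4.1 of RS, with the same $\epsilon_n$. We have not tried to optimize $C$.

The dependence on $K$ deserves a comment. Lemma B.8 of RS carries a factor $K$, and their Lemma B.9 a sum over $K+1$ groups. Substituting one into the other gives a factor $K(K+1)$ where $\epsilon_n$ has $K+1$. Our proof confirms the theorem as stated, because it bounds the error of a group mean at the rate $1/\sqrt{n\pi_0}$ rather than $1/(\pi_0\sqrt n)$.

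## 4. Conclusion

The regret comparison between DID and SCD follows from a variance calculation for subsample averages and the first-order conditions of two quadratic programs. These show that the maximal regret of each design lies within a constant multiple of $r_n$ of its post-treatment matching error in regret. For SCD, that matching error equals the extrapolation error by definition of the weights.

---

# Supplemental Note

## Appendix A. Proof of the Result in Section 3

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|X\|_{L^2}=(\mathbf E\|X\|^2)^{1/2}$. Every $v\in\Delta_{K-1}$ has $\|v\|\le1$.

**Lemma A.1.** *Let $(X_i,B_i)$, $i\in N$, be independent pairs, where $X_i$ is a random vector, $B_i\in\{0,1\}$, and $\mathbf E[\|X_i\|^2\mid B_i=1]\le b^2$. Let $M=\sum_iB_i$, suppose that $\nu=\mathbf E[M]>0$, and put*

$$
x=\frac1\nu\sum_i\mathbf E[B_iX_i]\quad\text{and}\quad\hat x=\frac1M\sum_iB_iX_i,
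$$

*with $\hat x$ equal to a fixed vector of norm at most $b$ when $M=0$. Then*

$$
\|x\|\le b,\qquad\|\hat x\|_{L^2}\le b,\qquad\|\hat x-x\|_{L^2}\le\frac{3b}{\sqrt\nu}.
$$

**Proof:** By Jensen's inequality, $\|x\|^2\le\nu^{-1}\sum_i\mathbf E[B_i\|X_i\|^2]\le b^2$, and $\|\hat x\|^2\le M^{-1}\sum_iB_i\|X_i\|^2$ when $M\ge1$. With $B=(B_i)_{i\in N}$, independence therefore gives $\mathbf E[\|\hat x\|^2\mid B]\le b^2$. This proves the first two bounds and shows that $\mathbf E[\|\hat x-x\|^2\mid B]\le4b^2$.

For the third bound we use the following identity, which also holds when $M=0$:

$$
\nu(\hat x-x)=\sum_iB_i(X_i-x)+(\nu-M)(\hat x-x).
$$

The sum has mean zero and independent terms, so its second moment is the sum of their variances. This is at most

$$
\sum_i\mathbf E[B_i\|X_i-x\|^2]=\sum_i\mathbf E[B_i\|X_i\|^2]-\nu\|x\|^2\le b^2\nu.
$$

By conditioning on $B$, the second moment of $(\nu-M)(\hat x-x)$ is at most $4b^2\operatorname{Var}(M)\le4b^2\nu$. Hence $\nu\|\hat x-x\|_{L^2}\le3b\sqrt\nu$. ∎

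From here on, Assumptions 3.1 and 3.2 are in force. We fix $P\in\mathcal P$ and put $\rho=(n\pi_0)^{-1/2}$. Define vectors $a_t,\hat a_t\in\mathbf R^K$ by

$$
a_{j,t}=\mu_{0,t}-\mu_{j,t}-\theta_t^*\quad\text{and}\quad\hat a_{j,t}=\hat\mu_{0,t}-\hat\mu_{j,t}-\theta_t^*,\qquad j=1,\dots,K,
$$

and form the Gram matrices

$$
H_d=\frac1{|\mathcal T_d|}\sum_{t\in\mathcal T_d}a_ta_t'\quad\text{and}\quad\hat H_d=\frac1{|\mathcal T_d|}\sum_{t\in\mathcal T_d}\hat a_t\hat a_t',\qquad d=0,1.
$$

Since $m_{j,t}=m_{j,t}(0)$ unless $j=0$ and $t\in\mathcal T_1$, we have $a_{j,t}=\mu_{0,t}(0)-\mu_{j,t}(0)$. The entries of $v\in\Delta_{K-1}$ sum to one, so $e_t(v)=a_t'v$ and $\hat\theta_t(v)-\theta_t^*=\hat a_t'v$. Therefore

$$
\mathsf{SSME}_{d,P}(v)=v'H_dv\quad\text{and}\quad\ell_d(v)=v'\hat H_dv.\tag{A.1}
$$

**Lemma A.2.** *(i) For $d=0,1$, $\ \mathbf E\|\hat H_d-H_d\|\le120K\overline m^2\rho$.*

*(ii) If $(\hat w,w)$ is $(\hat w^{\mathsf{DID}},w_P^{\mathsf{DID}})$ or $(\hat w^{\mathsf{SCD}},w_P^{\mathsf{SCD}})$, then $\mathbf E\|\hat w-w\|\le120K\overline m^2\rho/c$.*

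**Proof:** (i) Apply Lemma A.1 with $B_i=1\{G_i=j\}$, $b=\overline m$, and $X_i=Y_{i,t}$ or $Y_{i,t}(0)$. It shows that $|m_{j,t}|$, $|m_{j,t}(0)|$ and $\|\hat m_{j,t}\|_{L^2}$ are at most $\overline m$, and that $\|\hat m_{j,t}-m_{j,t}\|_{L^2}\le3\overline m\rho$. Differencing with $\lambda$ at most doubles these bounds, and $|\theta_t^*|\le2\overline m$. Hence

$$
|a_{j,t}|\le4\overline m,\qquad\|\hat a_{j,t}\|_{L^2}\le6\overline m,\qquad\|\hat a_{j,t}-a_{j,t}\|_{L^2}\le12\overline m\rho.\tag{A.2}
$$

Since $\hat a_t\hat a_t'-a_ta_t'=(\hat a_t-a_t)\hat a_t'+a_t(\hat a_t-a_t)'$, the Cauchy–Schwarz inequality gives

$$
\mathbf E\|\hat a_t\hat a_t'-a_ta_t'\|\le\|\hat a_t-a_t\|_{L^2}\big(\|\hat a_t\|_{L^2}+\|a_t\|\big)\le12\overline m\rho\sqrt K\cdot10\overline m\sqrt K.
$$

Averaging over $t\in\mathcal T_d$ proves (i).

(ii) For DID, apply Lemma A.1 with $B_i=1\{G_i\ne0\}$, $X_i=(1\{G_i=j\})_{j=1}^K$ and $b=1$. Then $(\hat x,x)=(\hat w,w)$ and $\nu\ge n\pi_0$. Thus $\mathbf E\|\hat w-w\|\le3\rho$, which is below the stated bound.

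For SCD, let $\delta=\hat w-w$. Its entries sum to zero, so $a_t'\delta=-(\Gamma_P\delta)_t$ for $t\in\mathcal T_0$, and Assumption 3.2(ii) gives $\delta'H_0\delta\ge c\|\delta\|^2$. By (A.1), the first-order conditions for the minimizers $w$ and $\hat w$ along the segment joining them are $\delta'H_0w\ge0$ and $\delta'\hat H_0\hat w\le0$. Hence

$$
c\|\delta\|^2\le\delta'H_0(\hat w-w)\le\delta'(H_0-\hat H_0)\hat w\le\|\delta\|\,\|\hat H_0-H_0\|.
$$

Thus $\|\delta\|\le\|\hat H_0-H_0\|/c$, and (i) completes the proof. ∎

**Proof of Theorem 3.1:** Write $S=\mathsf{SSME}_{1,P}$, $S^*=\min_{\Delta_{K-1}}S$ and $\xi=\|\hat H_1-H_1\|$. By (A.2), the entries of $H_1$ are at most $16\overline m^2$ in absolute value. So (A.1) gives, for all $u,v\in\Delta_{K-1}$,

$$
|\ell_1(v)-S(v)|\le\xi\quad\text{and}\quad|S(u)-S(v)|=|(u-v)'H_1(u+v)|\le32\overline m^2\sqrt K\,\|u-v\|.\tag{A.3}
$$

By the first inequality, every rule in $\mathcal D$ has expected loss at least $S^*-\mathbf E\xi$, and the constant rule at a minimizer of $S$ has expected loss at most $S^*+\mathbf E\xi$. For either design, (A.3) and Lemma A.2 now yield

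$$
\begin{aligned}
\Big|\mathbf E[\ell_1(\hat w)]-\inf_{\tilde w\in\mathcal D}\mathbf E[\ell_1(\tilde w(Z))]-\big(S(w_P)-S^*\big)\Big|
&\le2\,\mathbf E\xi+32\overline m^2\sqrt K\,\mathbf E\|\hat w-w_P\|\\
&\le240K\overline m^2\rho+3840\,r_n\le4080\,r_n,
\end{aligned}
$$

where the last step uses $\overline m\ge1\ge c$. The bound does not depend on $P$. Taking suprema over $\mathcal P$, we obtain $|\mathsf{MaxRegret}(\hat w)-\mathsf{MER}_1(\mathbf w)|\le4080\,r_n$ for both designs.

By definition, $\mathsf{MER}_0(\mathbf w^{\mathsf{SCD}})=0$, so $\mathsf{MER}_1(\mathbf w^{\mathsf{SCD}})=\Delta\mathsf{MER}(\mathbf w^{\mathsf{SCD}})$. Therefore

$$
\Big|\mathsf{MaxRegret}(\hat w^{\mathsf{SCD}})-\mathsf{MaxRegret}(\hat w^{\mathsf{DID}})-\big(\Delta\mathsf{MER}(\mathbf w^{\mathsf{SCD}})-\mathsf{MER}_1(\mathbf w^{\mathsf{DID}})\big)\Big|\le Cr_n,
$$

which gives (i) and (ii) with $r_n$ in place of $\epsilon_n$. Finally, $(K+1)n\pi_0\le\sum_{j=0}^K\nu_j=n$, so $\sqrt K\le\pi_0^{-1/2}$ and

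$$
r_n\le\frac{K\overline m^4}{c\,\pi_0\sqrt n}<\epsilon_n.
$$

Hence (i) and (ii) hold with $\epsilon_n$ as well. ∎
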